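\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Ploc}{\Psi_{\mathrm{shift}}}
\newcommand{\Pspl}{\Psi_{\mathrm{split}}}
\newcommand{\Pbmp}{\Psi_{\mathrm{bump}}}

\begin{document}

\title{The minimax number of errors in detecting possibly frequent change-points: exact exponents and separated-chain model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
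A piecewise-constant signal of length $T$ is observed in i.i.d.\ $N(0,\sigma^2)$ noise. It has at most $N$ change-points, segments of length at least $\delta$ and jumps of size at least $A\sigma\delta^{-1/2}$. We determine the minimax expected number of missed plus spurious change-points, up to a factor polynomial in $A$, for all $N\ge3$, $A\ge1$, $T\ge(N+1)\delta$ and every location tolerance $r<\delta/2$. With $d=\lfloor 2r\rfloor+1$, this number is $Ne^{-\Psi}$, where
\[
\Psi=\min\left\{\frac{A^2d}{4(2\delta+d)},\ \frac{A^2}{16},\ \frac{\big(A^2-2\log\frac{T}{N\delta}\big)_+^2}{8A^2}\right\}.
\]
The three terms come from shifting a jump, splitting a segment and hiding a short bump. For frequent change-points and tolerance at least $\delta/3$, the optimal error rate per change-point therefore has exponent $A^2/16$, however long the signal. We also construct a procedure that knows none of $N,\delta,A,\sigma$ and runs in time $T\log^{O(1)}T$. If $\delta\ge2$ and the tolerance extends to the midpoints of the adjacent segments, it attains the optimal exponent at all frequencies and signal strengths simultaneously, at the price of an additive false-alarm allowance.
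\end{abstract}

\section{Introduction}
\label{sec:intro}

Segmenting a noisy sequence into pieces of constant mean is a routine step in the analysis of DNA copy numbers \citep{ovlw04}, ion channel recordings \citep{lms16} and economic series \citep{f20}. A long recording may contain thousands of changes, and every method can then be expected to get some of them wrong. This article asks how many.

We work in the model
\begin{equation}
\label{eq:model}
X_t=f_t+\sigma\varepsilon_t,\qquad t=1,\ldots,T,
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ $N(0,1)$. The change-points of $f$ are the indices $\eta_1<\cdots<\eta_{N_f}$ at which $f_\eta\ne f_{\eta+1}$, and we set $\eta_0=0$, $\eta_{N_f+1}=T$. Let $\G$ be the class of signals whose segments all have length at least $\delta$ and whose jumps all have size at least $\Delta$. Let $\F=\{f\in\G:N_f\le N\}$. The two parameters that matter are
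\[
A=\frac{\Delta\delta^{1/2}}{\sigma}\qquad\text{and}\qquad R=\frac{T}{N\delta}.
\]
The first is the signal-to-noise ratio. The second measures how much room the change-points have, and we call them {\em frequent} when $R$ is bounded.

An estimate is a finite set $\tau\subset(0,T)$. Give each $\eta_j$ a target interval $C_j$, the targets being disjoint, and let $H$ be the number of targets that $\tau$ meets. The number of errors, missed plus spurious, is
\begin{equation}
\label{eq:loss}
L(\tau,f)=(N_f-H)+(|\tau|-H)=\sum_j\big||\tau\cap C_j|-1\big|+\Big|\tau\setminus\bigcup_jC_j\Big|.
\end{equation}
We write $L_r$ when $C_j=[\eta_j-r,\eta_j+r]$, with $0\le r<\delta/2$. We write $L_\md$ when $C_j=\big((\eta_{j-1}+\eta_j)/2,\,(\eta_j+\eta_{j+1})/2\big]$; these are the targets by which \cite{vflr23} define detected and spurious change-points. Thus $L_0$ is the Hamming loss, and $L_\md\le L_r$ on $\G$. We address two questions.
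\begin{enumerate}
\item What is the minimax risk $\Risk=\inf_{\hat\tau}\sup_{f\in\F}\E\,L(\hat\tau,f)$?
\item Can one fast procedure attain it for both frequent and infrequent change-points, without being told $N$, $\delta$, $\Delta$ or $\sigma$?
\end{enumerate}

Our starting point is \cite{f20}, who showed by simulation that most available methods break down when change-points are frequent, and traced this in part to their penalties, thresholds and variance estimators. The remedy proposed there is the Wild Binary Segmentation 2 (WBS2) solution path with the ``Steepest Drop to Low Levels'' (SDLL) selection rule. The accompanying theory takes $\delta$ proportional to $T$, so that $N$ is bounded. We next review what is known beyond that setting.

One line of work asks when {\em no} error is made with high probability. It includes \cite{y88}, \cite{fms14}, \cite{f14}, \cite{wyr20}, \cite{ck22} and \cite{vflr23}. The outcome is that $A^2$ needs to be of order $\log(T/\delta)$, and the last two papers also allow the spacings and jumps to vary from one change-point to the next. The matching obstruction is a single short bump, whose detection is studied by \cite{adh05}, \cite{jcl10} and \cite{cw13}.

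A second line controls the false discovery rate. \cite{lms16} do so with a multiscale segmentation. \cite{dw26} give a procedure with this guarantee, energy conditions under which its power tends to one, and cases in which these conditions are sharp. Such results fix a tolerated proportion of false discoveries and look for a detection boundary. They do not identify the smallest achievable number of errors.

The number of errors has been studied mainly in variable selection; see \cite{bnst18} and \cite{acr24} for the sparse Gaussian sequence model. The closest result for change-points known to us is that of \cite{kjf14}, who find the Hamming rate when rare jumps occur at i.i.d.\ Bernoulli positions and are large enough to be located exactly. \cite{c23} studies optimal location errors, also for randomly placed change-points. We are not aware of an earlier result that gives the error exponent over $\F$.

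We answer the first question up to a factor polynomial in $A$. With $d=\lfloor2r\rfloor+1$, define
\begin{equation}
\label{eq:psi}
\Ploc=\frac{A^2d}{4(2\delta+d)},\qquad \Pspl=\frac{A^2}{16},\qquad \Pbmp=\frac{(A^2-2\log R)_+^2}{8A^2},
\end{equation}
\[
\Psi_r=\min(\Ploc,\Pspl,\Pbmp),\qquad \Psi_\md=\min(\Pspl,\Pbmp).
\]
Theorem \ref{th:minimax} shows that, for $N\ge3$, $A\ge1$ and $T\ge(N+1)\delta$, the minimax risks under $L_r$ and $L_\md$ are $Ne^{-\Psi_r}$ and $Ne^{-\Psi_\md}$ up to such a factor. The bounds are non-asymptotic, lose no power of $\log T$, and need no upper bound on the jumps.

We answer the second question for $L_\md$ and $\delta\ge2$. The Longest Separated Chain (LSC) procedure of Section \ref{sec:lsc} has a single parameter $\alpha$, which limits the expected number of detections on a constant signal. Theorem \ref{th:lsc} shows that it attains the exponent $\Psi_\md$ on all the classes at once, up to an additive $\alpha+O(1/T)$ for fixed $\alpha$, in nearly linear time.

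Section \ref{sec:motiv} motivates these results, Section \ref{sec:main} gives the estimators and the theorems, and Section \ref{sec:disc} lists their limitations. All proofs are in the Appendix.

\section{Motivation}
\label{sec:motiv}

\subsection{Frequent change-points and the universal threshold}

We regard a vector $v\in\mathbb{R}^T$ as the step function $x\mapsto v_{\lceil x\rceil}$ on $(0,T]$, and write $\bar v_I$ for its average over an interval $I$. For real $s<b<e$, its CUSUM statistic is
\[
\tilde v_{s,e}^b=\left\{\frac{(b-s)(e-b)}{e-s}\right\}^{1/2}\big(\bar v_{(s,b]}-\bar v_{(b,e]}\big).
\]
This is the inner product of $v$ with a function of unit $L^2$ norm supported on $(s,e]$.

{\bf Example 2.1} \hspace{2pt} Let $f$ alternate between $0$ and $\Delta$ every $\delta\ge2$ observations, like the {\tt extreme.teeth} signal of \cite{f20}. The integral of $f-\Delta/2$ over an interval of length $\ell$ is at most $\Delta\min(\ell,\delta)/2$ in absolute value. Hence every CUSUM of $f$ is at most $A\sigma/\sqrt2$ in absolute value. As recalled in the Appendix of that paper, all noise CUSUMs lie below $\{2+o_P(1)\}\sigma\log^{1/2}T$, and its consistency proof uses a threshold above $(2+c)\sigma\log^{1/2}T$ for some $c>0$. If $A^2=o(\log T)$, then with probability tending to one no CUSUM reaches such a threshold, and WBS2.SDLL reports no change-points. By contrast, Theorem \ref{th:lsc} shows that the proportion of errors made by LSC tends to zero as soon as $N$ and $A$ tend to infinity, however slowly. (End of example.)

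Fixing a positive false discovery rate raises the opposite difficulty: it tolerates a number of errors proportional to $N$ even when $A$ is large. The optimal number of false alarms depends on the unknown signal strength, so it has to be learned from the data.

\subsection{Three ways of making an error}
\label{sec:three}

Two Gaussian means at Euclidean distance $D\sigma$ are confused with probability roughly $e^{-D^2/8}$. Consider a block of data that is cut off from the rest by a large jump at each end. Each term in (\ref{eq:psi}) corresponds to a pair of hypotheses about such a block.
\begin{enumerate}
\item {\em Shift.} The block has length $2\delta+d$. The signal jumps either from $0$ to $\Delta$ at $\delta$, or from $c$ to $c+\Delta$ at $\delta+d$, where $c=\Delta d/(2\delta+d)$. No point is within $r$ of both locations, and $D^2=2A^2d/(2\delta+d)$.
\item {\em Split.} The block has length $2\delta$. The signal is either zero, or jumps from $-\Delta/2$ to $\Delta/2$ in the middle. Here $D^2=A^2/2$.
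\item {\em Bump.} The block consists of $J+2$ slots of length $\delta$, where $J=\lfloor R\rfloor$. The signal is either zero, or equals $\Delta$ on one of the $J$ inner slots, chosen uniformly at random, and zero elsewhere.
\end{enumerate}
These give the lower bound. The main work is to show that nothing in $\F$ is harder, including staircases, clusters, and runs of change-points that are displaced together.

\section{Optimal error exponents and Longest Separated Chain}
\label{sec:main}

\subsection{Screening}
\label{sec:screen}

Both of our estimators use a resolution $m\in\{6,7,\ldots\}$, a mesh $w>0$ and the bandwidth $h=mw$. The {\em grid} is the set of multiples of $w$ in $[0,T]$. For a grid point $x$, consider the triples $s<b<e$ of grid points in $[x-mh,x+mh]$. Let $S_v(x)$ be the largest of
\begin{itemize}
\item the values $|\tilde v_{s,e}^b|$, over all such triples, and
\item the values $\{(\tilde v_{s,e}^b)^2+(\tilde v_{s',e'}^{b'})^2\}^{1/2}$, over all pairs of such triples with $e\le s'$.
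\end{itemize}
We say that $x$ {\em passes the screen at level $u$} if $S_X(x)>u$, or if $x$ is at distance less than $mh$ from $0$ or $T$.

An individual change-point may offer a squared CUSUM of only $A^2\sigma^2/2$. Lemma \ref{lem:signal} shows that its neighbourhood always offers about $A^2\sigma^2$, either through a long adjacent segment or through two nearby change-points. The screen uses this larger amount to pay for the search over locations. Subsequent decisions are needed only in the neighbourhoods that survive, so their thresholds need not involve $R$. The two-stage design follows the screen-and-clean principle used by \cite{kjf14}.

\subsection{The minimax number of errors}

\subsubsection{The covering estimator}
\label{sec:cover}

Here $N,\delta,\Delta,\sigma$ and $r$ are known. The estimator collects every location at which some signal in $\G$ that fits the data locally has a change-point. It then covers these locations as economically as possible. Accepting all signals whose residuals look like noise is the approach of \cite{dk01} and \cite{fms14}.

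If $\Psi_r\le30$, we return the empty set. Otherwise, put
\[
m=\lceil A^2\rceil,\qquad w=\frac{\delta}{m+2},\qquad \lambda_0=\frac A2+\frac{\log R}{A},\qquad \zeta_0=\frac12\{8\min(\Ploc,\Pspl)-114\}^{1/2}.
\]
For an interval $I$, let $\|v\|_I$ be the largest $L^2$ norm of the projection of $v$ onto the span of the indicators of at most 57 disjoint subintervals of $I$ with end-points on the grid. This is a seminorm, and it increases with $I$. Let $I(y)=(y-14\delta,y+14\delta]\cap(0,T]$. An integer $y\in[\delta,T-\delta]$ is a {\em candidate} if
\begin{enumerate}
\item the grid point nearest to $y$ passes the screen at level $\sigma\lambda_0$, and
\item some $g\in\G$ with a change-point at $y$ satisfies $\|X-g\|_{I(y)}<\sigma\zeta_0$.
\end{enumerate}
The {\em covering estimator} is a smallest set $\tau$ such that every candidate is within distance $r$ of $\tau$.

\subsubsection{Theoretical properties}

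\begin{assumption}
\label{ass}
The data follow model (\ref{eq:model}), $A\ge1$, and the integers $N,\delta,T$ satisfy $N\ge3$, $\delta\ge1$ and $T\ge(N+1)\delta$.
\end{assumption}

The last condition only says that $N$ change-points fit into the sample.

\begin{theorem}
\label{th:minimax}
There are universal positive constants $c,C,\kappa$ with the following property. Let Assumption \ref{ass} hold, and let $(L,\Psi)$ be either $(L_r,\Psi_r)$, with $0\le r<\delta/2$, or $(L_\md,\Psi_\md)$. Then
\[
\frac{c\,Ne^{-\Psi}}{1+\Psi^{1/2}}\ \le\ \inf_{\hat\tau}\sup_{f\in\F}\E\,L(\hat\tau,f)\ \le\ CA^\kappa Ne^{-\Psi}.
\]
The covering estimator attains the upper bound, with $r=(\delta-1)/2$ in the case of $L_\md$.
\end{theorem}

Thus $\log(\Risk/N)=-\Psi+O(\log 2A)$, uniformly in all the other parameters. This identifies the exponent whenever $\Psi/\log A\to\infty$ as $A\to\infty$. The exponent has two transitions.

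The first concerns the tolerance. We have $\Ploc\ge\Pspl$ exactly when $d\ge2\delta/3$. Asking for accuracy $\delta/3$ therefore costs nothing in the exponent compared with $L_\md$, although the targets of $L_\md$ can be arbitrarily wider.

The second concerns the frequency. We have $\Pbmp\ge\Pspl$ exactly when $A^2\ge(4+2\sqrt2)\log R$. Above this level the exponent does not involve $T$ or $N$. The term $\Pbmp$ is the exponent familiar from the sparse sequence model \citep{bnst18}, with $T/\delta$ coordinates of which $N$ have strength $A$. That analogy would suggest the exponent $A^2/8$ for frequent change-points, which is twice the correct value.

Thresholds for recovery follow by solving $\Psi=0$ and $\Psi=\log N$.

\begin{corollary}
\label{cor}
Consider $L_\md$ along a sequence of classes that satisfy Assumption \ref{ass}, with $N,A\to\infty$. Fix $\gamma\in(0,1)$ and let
\[
A_*=\max\big[4\log^{1/2}N,\ \{2\log(T/\delta)\}^{1/2}+(2\log N)^{1/2}\big].
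\]
\begin{enumerate}
\item[(i)] If $A^2\ge(2+\gamma)\log R$, then $\Risk=o(N)$. If $A^2\le2\log R$, then $\Risk\ge cN$.
\item[(ii)] If $A\ge(1+\gamma)A_*$, then $\Risk\to0$. If $A\le(1-\gamma)A_*$, then $\Risk\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{``Longest Separated Chain'' model selection}
\label{sec:lsc}

\subsubsection{Motivating observation and methodology}

The covering estimator relies on knowing $\G$. To dispense with this, we use a fact that holds for every signal. Suppose that $x<y$ lie in the same target of $L_\md$, that of $\eta$. Then $f$ is constant on the window of radius $|x-\eta|$ around $x$, and on the window of radius $|y-\eta|$ around $y$. These radii add up to at least $y-x$. So if {\em every} way of dividing $y-x$ into two radii reveals a change, then $x$ and $y$ lie in different targets.

This test loses no signal. If $x$ and $y$ are change-points $\delta$ apart and $u+v=\delta$, the squared CUSUMs of $f$ on the two windows add up to at least $\Delta^2u/2+\Delta^2v/2=A^2\sigma^2/2$. That is exactly the squared distance in the split pair of Section \ref{sec:three}. Testing the two points separately on windows of radius $\delta/2$ would give each test only half as much.

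\vspace{6pt}

{\em Noise level.} For $l=1,2$, let $F_l(z)=\sum_{t=1}^{T-l}\mathbb{I}(|X_{t+l}-X_t|\le z)$. With $\xi_T=12(\log T/T)^{1/2}$, $\Phi$ the standard normal distribution function and $\inf\emptyset=\infty$, set
\[
\hat\sigma=\frac{\inf\{z\ge0:\ 2F_1(z)-F_2(z)\ge T(1/2+\xi_T)\}}{\sqrt2\,\Phi^{-1}(3/4)}.
\]
Each jump enters one difference at lag one and two at lag two, so it cancels in expectation. This cancellation is the idea of \cite{klb20}; see also \cite{hnx23}. We apply it to distribution functions rather than second moments, which makes the error independent of the jump sizes.

\vspace{6pt}

{\em Chains.} Let $M=\lceil40\log T\rceil$. A {\em setting} is a quadruple $\theta=(m,i,\lambda,\zeta)$ in which $m\in\{6,\ldots,M\}$, the positive thresholds satisfy $\lambda^2,\zeta^2\in\{1,\ldots,M\}$, and $i\ge1$ is an integer such that the mesh $w=T(1+1/m)^{-i}$ is at least $m^{-2}$. For a grid point $x\in[h,T-h]$, define
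\[
Y(x,u)=\tilde X_{x-u,x+u}^{x}\quad(0<u\le h),\qquad Y(x,0)=0,\qquad Y(x,u)=Y(x,h)\quad(u>h).
\]
These are moving-sum statistics, as in \cite{ek18}.

\begin{defin}
A grid point $x\in[h,T-h]$ is {\em active} if it passes the screen at level $\hat\sigma\lambda$ and $|Y(x,h)|>\hat\sigma\zeta$. Two active points $x<y$ are {\em separated} if $y-x\ge2h$, or if
\[
Y(x,u)^2+Y(y,v)^2>\hat\sigma^2\zeta^2\quad\text{for all multiples $u,v\ge0$ of $w$ with } u+v=y-x-w.
\]
A {\em chain} is an increasing sequence of active points in which consecutive points are separated.
\end{defin}

{\em Selection.} Define
\[
\mu(\theta,k)=m^{13}\left\{\frac Tw\,e^{-\lambda^2/2}+2m^2(k+1)e^{-\zeta^2/2}\right\},\qquad \beta_\theta=\frac{\alpha}{12m^4(i\lambda^2\zeta^2)^2},
\]
\[
\pen(\theta,k)=6m^2\,\big\lceil8\mu(\theta,k)+\log(1/\beta_\theta)\big\rceil\ \mathbb{I}\{\mu(\theta,k)>\beta_\theta\}.
\]
The quantity $\pen(\theta,k)$ is non-decreasing in $k$. It serves as a bound on the number of spurious points in any chain when the signal has at most $k$ change-points. The procedure is as follows.

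\vspace{6pt}

\begin{algorithmic}
\Function{LSC}{$X$, $\alpha$}
\State compute $\hat\sigma$
\For{each setting $\theta$}
\State $\tau_\theta:=$ a longest chain for $\theta$
\EndFor
\State $(\hat\theta,\hat k):=$ a maximiser of $k-2\,\pen(\theta,2k)$ over $\theta$ and $0\le k\le\min(|\tau_\theta|,T)$
\If{the maximum is positive}
\State \Return the first $\hat k$ points of $\tau_{\hat\theta}$
\Else
\State \Return $\emptyset$
\EndIf
\EndFunction
\end{algorithmic}

\subsubsection{Theoretical properties}

\begin{theorem}
\label{th:lsc}
Let Assumption \ref{ass} hold with $\delta\ge2$, let $\alpha\in(0,1)$, and let $\hat\tau$ be the output of $\mathrm{LSC}(X,\alpha)$. The following statements hold with universal constants $C$ and $\kappa$.
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{f\in\F}\E\,L_\md(\hat\tau,f)\le C\alpha^{-2}\big(A^\kappa Ne^{-\Psi_\md}+T^{-1}\big)+\alpha$.
\item[(ii)] If $f$ is constant, then $\E|\hat\tau|\le\alpha+4T^{-2}$.
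\item[(iii)] For every input, $\hat\tau$ can be computed in $O(T\log^\kappa T)$ arithmetic operations.
\end{enumerate}
\end{theorem}

Some additive term in part (i) is unavoidable. Constant signals belong to every class, so without such a term, letting $A\to\infty$ would force an adaptive procedure to return $\emptyset$ almost surely on them. By absolute continuity it would then do so on every signal.

\subsection{LSC and other adaptive selection rules}

LSC borrows from SDLL the principle that a threshold should be placed in the gap between signal and noise, wherever the data show this gap to be. SDLL looks for it among the ratios of consecutive sorted CUSUMs. LSC moves to a more liberal setting only when the chain lengthens by more than noise can explain, which is in the spirit of the method of \cite{l90}. Strong signals then lead to few false alarms, while weak and frequent ones lead to thresholds that need not grow with $T$.

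\section{Discussion}
\label{sec:disc}

Our results have three limitations. First, adaptivity and fast computation are proved only for $L_\md$. We do not know whether $\Psi_r$ can be attained without knowledge of the class. Second, $\F$ is described by one minimum spacing and one minimum jump, and LSC selects one bandwidth. The exact exponent for the multiscale classes of \cite{ck22} and \cite{vflr23} is not covered. Third, the powers of $m$ come from crude union bounds. They make $\kappa$ large and the penalty very conservative at realistic sample sizes, and we make no claim about numerical performance. A practical version would need a sharper calibration, for instance by simulating the tail probability in Lemma \ref{lem:noise}.

\appendix

\section{Proofs}

Below, $c$, $C$ and $\kappa$ are positive universal constants whose values may change from line to line. Both estimators are scale-equivariant, so we take $\sigma=1$. We write $\nu(x)=S_\varepsilon(x)$ and $\bar\Phi=1-\Phi$.

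A grid point in $(0,T)$ is {\em near} if it is at distance less than $mh=m^2w$ from one of $\eta_0,\ldots,\eta_{N_f+1}$, and {\em far} otherwise. There are at most $2m^2(N_f+1)$ near points. A far point $x$ passes the screen at level $u$ only if $\nu(x)>u$.

\begin{lemma}
\label{lem:noise}
For $m\ge6$, every grid point $x$ and $u\ge0$, we have $P\{\nu(x)\ge u\}\le m^{13}e^{-u^2/2}$.
\end{lemma}

{\bf Proof.} For $\psi\in L^2(0,T]$, the variance of $\langle\varepsilon,\psi\rangle$ is $\sum_t(\int_{t-1}^t\psi)^2\le\int\psi^2$. Hence the squared norm of the projection of $\varepsilon$ onto a $k$-dimensional subspace is stochastically at most $\chi^2_k$. Each statistic in $\nu(x)$ is such a norm with $k\le2$, and $P(\chi_2^2\ge u^2)=e^{-u^2/2}$. There are at most $\{(2m^2+1)^3/6\}^2\le m^{13}$ of these statistics. $\hfill\square$

\begin{lemma}
\label{lem:signal}
Let $f\in\G$, $A\ge3$, $m=\lceil A^2\rceil$ and
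\begin{equation}
\label{eq:mesh}
(m+2)w\le\delta\le(m+2)(1+1/m)w.
\end{equation}
Then $\Delta^2(h-2w)\ge A^2-5$. If $x$ is a grid point nearest to a change-point $\eta$ of $f$, then:
\begin{enumerate}
\item[(i)] $x\in[h,T-h]$, and $(\tilde f_{x-u,x+u}^x)^2\ge\Delta^2(u-w)/2$ for $u=w,2w,\ldots,h$;
\item[(ii)] if $mh\le x\le T-mh$, then $S_f(x)\ge A-5/A$.
\end{enumerate}
\end{lemma}

{\bf Proof.} By (\ref{eq:mesh}), $(m-2)w/\delta\ge m(m-2)/\{(m+1)(m+2)\}\ge1-5/m$, which gives the first claim.

{\em Part (i).} We have $|x-\eta|\le w/2$ and $\delta\ge h+2w$. So $(x-h,x+h]$ lies in $(0,T]$ and contains no other change-point. The two averages in the CUSUM differ by at least $\Delta\{1-w/(2u)\}$. The squared CUSUM is therefore at least $(u/2)\Delta^2(1-w/u)$.

{\em Part (ii).} Let $W=[x-(m-2)h,x+(m-2)h]$. Suppose first that $W$ contains at least three change-points. The grid points nearest to the first and the third are at least $2\delta-w\ge2h$ apart. Their windows of radius $h$ are disjoint, so part (i) gives $S_f(x)^2\ge\Delta^2(h-w)$.

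Otherwise $W$ contains no other change-point on one side of $\eta$, say the right. For the triple $(x-h,\,x,\,x+(m-2)h)$, the two averages differ by at least $\Delta\{1-1/(2m)\}$. Hence
\[
S_f(x)^2\ge h\,\frac{m-2}{m-1}\,\Delta^2\Big(1-\frac1m\Big)=\Delta^2(h-2w).
\]
In both cases $S_f(x)\ge(A^2-5)^{1/2}\ge A-5/A$. $\hfill\square$

\vspace{10pt}

The next lemma shows that the shift and split pairs are the closest conflicting pairs in $\G$. For $g,g'\in\G$, put
\[
D_I(g,g')=\int_{I\cap(0,T]}\min(|g-g'|,\Delta)^2,\qquad \varphi(q)=\frac{2\delta q}{2\delta+q}\,\Delta^2.
\]
The function $\varphi$ is increasing, and $\varphi(2\delta/3)=\delta\Delta^2/2$. A change-point $y$ of $g$ and a change-point $y'$ of $g'$ are {\em partners} if $y'$ is the unique change-point of $g'$ nearest to $y$, and $y$ is the unique change-point of $g$ nearest to $y'$.

\begin{lemma}
\label{lem:geom}
\hspace{0pt}
\begin{enumerate}
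\item[(i)] Let $g,g'\in\G$, let $y$ be a change-point of $g$, and suppose that $D:=D_{(y-2\delta,y+2\delta]}(g,g')<\delta\Delta^2/2$. Then $y$ has a partner $y'$ in $g'$, and $\varphi(|y-y'|)\le D$.
\item[(ii)] Let $f,g,g'\in\G$, let $\eta$ be a change-point of $f$, and let $I=(\eta-13\delta,\eta+13\delta]$. Suppose that $D_I<\delta\Delta^2/2$ for each of the three pairs of signals. Then the partners of $\eta$ in $g$ and in $g'$ are partners of each other.
\end{enumerate}
\end{lemma}

{\bf Proof.} Rescale so that $\Delta=1$.

{\em Part (i).} Let $e=\min(|g-g'|,1)$. Where exactly one of $g,g'$ jumps, the values of $e$ on the two sides add up to at least one. If $e$ is constant on adjoining intervals of lengths $a$ and $b$ on the two sides of such a point, they contribute at least $ab/(a+b)$ to $\int e^2$.

Let $q$ be the distance from $y$ to the nearest change-point of $g'$, with $q=\infty$ if there is none. The case $q=0$ is trivial, and $q\ge\delta$ would give $D\ge\delta/2$. So let $0<q<\delta$, and assume by symmetry that $y'=y+q$ is a change-point of $g'$. Let $z_1$ be the distance from $y$ back to the previous change-point of $g'$, and $z_2$ the distance from $y'$ on to the next change-point of $g$. Replace either by $\delta$ if it exceeds $\delta$ or is undefined. Then
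\[
z_1\ge q,\qquad z_1,z_2\ge\delta-q.
\]
On $(y,y']$, the function $e$ has a constant value $e_0$. On each of the flanks $(y-\delta,y]$ and $(y',y'+\delta]$, one signal is constant and the other has at most one interior change-point. So $e$ takes a constant value $e_l\ge1-e_0$ on the part of flank $l$ of length $z_l$ that adjoins $(y,y']$, and the flank contributes
\[
D_l\ge z_le_l^2+(\delta-z_l)(1-e_l)^2,\qquad l=1,2.
\]

Suppose that $z=\min(z_1,z_2)\le q$. Then $\delta-q\le z\le q$, so $q\ge\delta/2$. The corresponding flank contributes at least
\[
z(\delta-z)/\delta\ge q(\delta-q)/\delta\ge(\delta-q)/2.
\]
Since $\max(z_1,z_2)\ge q$, the other flank and $(y,y']$ together contribute at least $q/2$. This contradicts $D<\delta/2$.

Hence $z_1,z_2>q$, which means that $y$ and $y'$ are partners. It also gives $z_l>\delta/2$, and therefore $D_l\ge\delta\min(e_l,1/2)^2$. If $e_0\le1/2$, then $D_1+D_2\ge\delta/2$, which is excluded. So $e_0>1/2$, and
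\[
D\ge qe_0^2+2\delta(1-e_0)^2\ge\frac{2\delta q}{2\delta+q}.
\]

{\em Part (ii).} By part (i), every change-point in $W=[\eta-11\delta,\eta+11\delta]$ of one of the three signals has a partner in each of the other two. Its distance $q$ from a partner is less than $2\delta/3$, so $q\le4\varphi(q)/3$.

Fix a pair of signals, and sum these distances over the change-points $y\in W$ of the first signal. No point lies in more than four of the windows $(y-2\delta,y+2\delta]$. The sum is therefore less than $(4/3)\cdot4\cdot\delta/2=8\delta/3$. Over the three pairs, the closed intervals that join these partners have total length less than $8\delta$. Hence some $z\in(\eta-10\delta,\eta-\delta)$ belongs to none of them.

Two partners at distance less than $\delta$ on opposite sides of $z$ would both lie in $W$, so this does not occur. Partnership is one-to-one, and it preserves order because nearest-point maps are monotone. Consequently, if $y\in(z,\eta+\delta]$ has partner $y'$, partnership is a bijection between the change-points of the first signal in $(z,y]$ and those of the second in $(z,y']$. In other words, partners have the same rank when counted from $z$. The partners of $\eta$ in $g$ and $g'$ both have the rank of $\eta$, so they are partners of each other. $\hfill\square$

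\vspace{10pt}

{\bf Proof of Theorem \ref{th:minimax}.}

{\em Lower bound.} Let $K=\lfloor N/3\rfloor\ge N/5$, and choose one of the three pairs in Section \ref{sec:three}. Place $K$ blocks of that type side by side, starting at $0$. At least $\delta$ observations remain. For blocks of length at most $3\delta$ this follows from $T\ge(N+1)\delta$. For bumps with $J\ge2$ it follows from $K(J+2)\le N(J-2/3)\le T/\delta-2$.

Draw $\omega_1,\ldots,\omega_K$ independently and uniformly from $\{0,1\}$. Independently across blocks, let $f$ on block $k$ be $3k\Delta$ plus the signal under hypothesis $\omega_k$. After the last block, let $f=3(K+1)\Delta$. The signals in Section \ref{sec:three} take values in $[-\Delta/2,3\Delta/2]$, so $f$ jumps by at least $\Delta$ at the right end of every block. Thus $f\in\F$.

We attach to block $k$ a statistic $n_k$ that depends only on $\hat\tau$ and on $f$ outside the block. It will have a ``correct'' value that differs between the two hypotheses.
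\begin{itemize}
\item For splits and bumps, $n_k$ counts the points of $\hat\tau$ from the midpoint of the segment before the block (from $0$, if $k=1$) to the midpoint of the segment after it. Its correct value is the number of change-points in the closed block. If $n_k$ is incorrect, then one of their targets contributes to $L_\md$ in (\ref{eq:loss}), or $k=1$ and a point precedes the first target.
\item For shifts, $n_k$ indicates whether $\hat\tau$ meets $[\delta-r,\delta+r]$, measured from the start of the block. Under the first hypothesis this interval is a target of $L_r$. Under the second it meets no target, because $2r<d\le\delta$. An incorrect value again contributes to the loss.
\end{itemize}
Each contribution is charged to at most two blocks. Condition on $f$ and $X$ outside block $k$. Then $n_k$ yields a test between the two laws $P_0,P_1$ of the data in the block. It is incorrect with probability at least $\pi/2$, where $\pi=\int\min(dP_0,dP_1)$. The Bayes risk is therefore at least $K\pi/4$. The bounds for splits and bumps also apply to $L_r\ge L_\md$.

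For shifts and splits, $\pi$ equals $2\bar\Phi\{(2\Ploc)^{1/2}\}$ and $2\bar\Phi\{(2\Pspl)^{1/2}\}$, respectively.

For bumps, let $U_1,\ldots,U_J$ be the normalised sums over the inner slots, after subtracting the base level. The likelihood ratio is $\Lambda=J^{-1}\sum_j\exp(AU_j-A^2/2)$. By symmetry, $\pi=\E\min(1,1/\Lambda)$ with the bump in the first slot. The first term of $\Lambda$ is then at most one with probability $\bar\Phi(A/2-A^{-1}\log J)$. The sum of the other terms is independent of it and has mean at most one, so it is at most two with probability at least $1/2$. Since $J\ge R/2$,
\[
\pi\ge\tfrac16\,\bar\Phi(A/2-A^{-1}\log J)\ge\tfrac16\,\bar\Phi\{(2\Pbmp)^{1/2}+1/A\}.
\]
Finally, $\bar\Phi(x)\ge c\,e^{-x^2/2}/(1+x)$ for $x\ge0$, and $(2\Pbmp)^{1/2}\le A/2$. Choosing the pair that attains the minimum in $\Psi$ proves the lower bound.

\vspace{10pt}

{\em Upper bound.} For $r=(\delta-1)/2$ we have $d=\delta$ and $\Psi_r=\Psi_\md$, so it suffices to treat $L_r$. If $\Psi_r\le30$, the empty set has loss at most $N\le e^{30}Ne^{-\Psi_r}$. Assume that $\Psi_r>30$. Then $A\ge3$, $A^2>2\log R$, $1\le\zeta_0\le A$ and $\lceil\delta/d\rceil\le A^2$. With $\rho=\min(d,2\delta/3)$, direct calculation gives $4\zeta_0^2+114=\varphi(\rho)\le\delta\Delta^2/2$ and
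\begin{equation}
\label{eq:balance}
Re^{-\lambda_0^2/2}=e^{-(A-\lambda_0)^2/2}=e^{-\Pbmp}.
\end{equation}

Let $I\subseteq(0,T]$ have length at most $28\delta$, and let $g,g'\in\G$. Then $g-g'$ has at most 57 constant pieces on $I$. Shrinking a piece to grid end-points loses length at most $2w$, and $w\Delta^2\le1$. Hence $\|g-g'\|_I^2\ge D_I(g,g')-114$. By the triangle inequality,
\begin{equation}
\label{eq:close}
\|X-g\|_I<\zeta_0\ \text{ and }\ \|X-g'\|_I<\zeta_0\quad\Longrightarrow\quad D_I(g,g')<\varphi(\rho).
\end{equation}

Call a candidate $y$ {\em quiet} if $\|\varepsilon\|_{I(y)}<\zeta_0$. For each quiet candidate, fix a signal $g$ that witnesses its candidacy. By (\ref{eq:close}) and Lemma \ref{lem:geom}(i), $y$ has a partner $\eta$ in $f$ with $|y-\eta|<\rho$.

Suppose that two quiet candidates $y,y'$, with witnesses $g,g'$, have the same partner $\eta$. The interval $(\eta-13\delta,\eta+13\delta]\cap(0,T]$ lies in $I(y)\cap I(y')$, so (\ref{eq:close}) applies on it to all three pairs among $f,g,g'$. By Lemma \ref{lem:geom}(ii), $y$ and $y'$ are partners. By Lemma \ref{lem:geom}(i), $|y-y'|<\rho\le d$. As they are integers, $|y-y'|\le d-1\le2r$. Thus one point covers all the quiet candidates attached to $\eta$.

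Let $B$ be the number of blocks $((k-1)\delta,k\delta]$ that contain a candidate which is not quiet. The integers in a block can be covered by $\lceil\delta/d\rceil$ points. By minimality, the covering estimator satisfies $|\tau|\le N_f+A^2B$. Let $Z$ be the number of true change-points that are not candidates. Every other true change-point is covered, so $H\ge N_f-Z$. By (\ref{eq:loss}),
\[
L_r(\tau,f)\le2Z+A^2B.
\]

It remains to bound $\E Z$ and $\E B$. An interval $I$ of length at most $29\delta$ contains at most $Cm$ grid points. The comparison with $\chi^2$ in Lemma \ref{lem:noise} therefore gives
\begin{equation}
\label{eq:chi}
P(\|\varepsilon\|_I\ge\zeta_0)\le(Cm)^{114}P(\chi^2_{57}\ge\zeta_0^2)\le CA^\kappa e^{-\Psi_r}.
\end{equation}
Let $x_j$ be the grid point nearest to $\eta_j$. Taking $g=f$ and using Lemma \ref{lem:signal}(ii), we see that $\eta_j$ is a candidate unless $\|\varepsilon\|_{I(\eta_j)}\ge\zeta_0$ or $\nu(x_j)\ge A-\lambda_0-5/A$. Lemma \ref{lem:noise}, (\ref{eq:balance}) and (\ref{eq:chi}) yield $\E Z\le CA^\kappa Ne^{-\Psi_r}$.

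At most $CmN$ blocks contain an integer of $[\delta,T-\delta]$ whose nearest grid point is near. To each of these we apply (\ref{eq:chi}). A candidate in any other block requires $\nu(x)>\lambda_0$ at one of at most $Cm$ grid points. There are at most $2NR$ blocks, so
\[
\E B\le CmNA^\kappa e^{-\Psi_r}+Cm^{14}NRe^{-\lambda_0^2/2}\le CA^\kappa Ne^{-\Psi_r}.
\]
This proves the upper bound. $\hfill\square$

\vspace{10pt}

{\bf Proof of Corollary \ref{cor}.}

If $A^2\ge(2+\gamma)\log R$, then $\Psi_\md/A^2$ is bounded away from zero, so $A^\kappa e^{-\Psi_\md}\to0$. If $A^2\le2\log R$, then $\Psi_\md=0$. This gives part (i).

For part (ii), note that $\Psi_\md=\log N$ at $A=A_*$, and that $\Psi_\md/A^2$ is non-decreasing in $A$. If $A\ge(1+\gamma)A_*$, then $\Psi_\md\ge(1+\gamma)^2\log N$, and $\Psi_\md/A^2$ is again bounded away from zero. If $A\le(1-\gamma)A_*$, then $\Psi_\md\le(1-\gamma)^2\log N$. Theorem \ref{th:minimax} gives both conclusions. $\hfill\square$

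\begin{lemma}
\label{lem:sigma}
Suppose that $T\ge4$ and that all segments of $f$ have length at least two. There is an event $\Omega$ of probability at least $1-4T^{-3}$ on which $\hat\sigma\ge1$. If $\xi_T\le1/8$, then also $\hat\sigma\le1+C\xi_T$ on $\Omega$.
\end{lemma}

{\bf Proof.} Let $Q(z)=2\Phi(z/\sqrt2)-1$. Each jump is the mean of exactly one difference at lag one and exactly two at lag two. All other differences have mean zero. Therefore
\[
\E\{2F_1(z)-F_2(z)\}=\{2(T-1-N_f)-(T-2-2N_f)\}Q(z)=TQ(z).
\]
Changing one observation changes $F_l(z)$ by at most two. By McDiarmid's inequality, $|F_l(z)-\E F_l(z)|\le(8T\log T)^{1/2}$ except with probability $2T^{-4}$. Apply this, for $l=1,2$, at the fewer than $T$ points where the continuous increasing function $\E F_l$ takes an integer value. By monotonicity, the same bound increased by one then holds for all $z$. So, with probability at least $1-4T^{-3}$,
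\[
\sup_{z\ge0}|2F_1(z)-F_2(z)-TQ(z)|\le T\xi_T.
\]
On this event, the infimum in the definition of $\hat\sigma$ is at least $Q^{-1}(1/2)=\sqrt2\,\Phi^{-1}(3/4)$. If $\xi_T\le1/8$, it is at most $Q^{-1}(1/2+2\xi_T)$. $\hfill\square$

\vspace{10pt}

{\bf Proof of Theorem \ref{th:lsc}.}

Targets are now those of $L_\md$. Write $\mathrm{sp}(\tau)=|\tau|-H$ for the number of spurious points, so that $L_\md(\tau,f)=N_f-|\tau|+2\,\mathrm{sp}(\tau)$.

\vspace{6pt}

{\em Step 1: spurious points are caused by noise.} Work on $\Omega$. Fix a setting $\theta$ and a chain $\tau$, and call $x$ {\em noisy} if $\nu(x)>\zeta$.

Suppose that $x\in\tau$ lies in no target. Since $h\le x\le T-h$, the window $(x-h,x+h]$ lies within the first or the last segment. As $|Y(x,h)|>\zeta$, the point $x$ is noisy.

Next, let $x<y$ be consecutive points of $\tau$ in the target of $\eta$. The signal is constant on the windows of radii $|x-\eta|$ and $|y-\eta|$ around $x$ and $y$, and these radii add up to at least $y-x$. If $y-x\ge2h$, one radius is at least $h$, and the corresponding point is noisy. Otherwise, rounding down gives multiples $u\le|x-\eta|$ and $v\le|y-\eta|$ of $w$ with $u+v=y-x-w$. The windows of $Y(x,u)$ and $Y(y,v)$ are disjoint, lie within $3h$ of $x$, and contain no change. As $x$ and $y$ are separated, $x$ is noisy.

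Hence $\mathrm{sp}(\tau)$ is at most twice the number of noisy active points. Call a grid point in $(0,T)$ {\em bad} if it is near with $\nu(x)>\zeta$, or far with $\nu(x)>\lambda$. Every noisy active point is bad. Let $K_\theta$ be the largest number of bad points with mutual distances at least $3m^2w$. There are at most $3m^2K_\theta$ bad points, so
\begin{equation}
\label{eq:sp}
\mathrm{sp}(\tau)\le6m^2K_\theta.
\end{equation}

{\em Step 2: a bound for all settings at once.} The variable $K_\theta$ depends only on $\varepsilon$. By Lemma \ref{lem:noise}, the probabilities of being bad add up to at most $\mu=\mu(\theta,N_f)$. Since $m^2w\ge1$, the variables $\nu(x)$ at points $3m^2w$ or more apart depend on disjoint sets of the $\varepsilon_t$. Summing over sets of $j$ such points gives $P(K_\theta\ge j)\le\mu^j/j!$.

Let $b_\theta=\pen(\theta,N_f)/(6m^2)$. If $\mu\le\beta_\theta$, then $b_\theta=0$ and $\E K_\theta\le\mu\le\beta_\theta$. Otherwise $\mu^j/j!\le(e\mu/j)^j\le e^{-j}$ for $j>b_\theta$, and
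\[
\E(K_\theta-b_\theta)_+\le\sum_{j>b_\theta}e^{-j}\le e^{-b_\theta}\le\beta_\theta.
\]
Put $\Xi=\sum_\theta6m^2(K_\theta-b_\theta)_+$. Then
\[
\E\,\Xi\le\frac\alpha2\Big(\sum_{m\ge6}m^{-2}\Big)\Big(\sum_{j\ge1}j^{-2}\Big)^3\le\frac\alpha2.
\]
By (\ref{eq:sp}), on $\Omega$ every chain for every setting satisfies $\mathrm{sp}(\tau)\le\pen(\theta,N_f)+\Xi$.

\vspace{6pt}

{\em Step 3: an oracle inequality.} Let $V$ be the positive part of the maximum computed by LSC. We claim that, on $\Omega$,
\begin{equation}
\label{eq:oracle}
L_\md(\hat\tau,f)\le3(N_f-V)_++2\,\Xi.
\end{equation}
If $V=0$, the loss is $N_f$ and the claim holds. Otherwise $\hat\tau$ is a chain of length $\hat k\ge V$. If $2\hat k\ge N_f$, Step 2 bounds the loss by
\[
N_f-\hat k+2\,\pen(\hat\theta,2\hat k)+2\,\Xi=N_f-V+2\,\Xi.
\]
If $2\hat k<N_f$, the loss is at most $N_f+\hat k\le3(N_f-\hat k)\le3(N_f-V)$. This proves (\ref{eq:oracle}).

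Outside $\Omega$, the loss is at most $N_f+T$. Taking $N_f=0$ now proves part (ii).

\vspace{6pt}

{\em Step 4: reductions for part (i).} Write $\Psi=\Psi_\md$. If $\xi_T>1/8$, then $T$ is bounded and the term $CT^{-1}$ covers the loss. If $A<3$ or $A^2\le2\log R$, then $\Psi<1$ and (\ref{eq:oracle}) suffices.

If $A^2>40\log T$, then $\F$ is contained in the class with $A^2=40\log T$. For that class $\Psi=(5/2)\log T$, so $A^\kappa Ne^{-\Psi}\le CT^{-1}$. It is therefore enough to treat the case
\[
\xi_T\le1/8,\qquad A\ge3,\qquad 2\log R<A^2\le40\log T.
\]
In this case (\ref{eq:balance}) holds, $A/2\le\lambda_0\le A$, and $(2\Psi)^{1/2}=\min(A-\lambda_0,\,A/\sqrt8)$.

\vspace{6pt}

{\em Step 5: one good setting.} Let $\theta$ have $m=\lceil A^2\rceil$, $\lambda^2=\lceil\lambda_0^2\rceil$ and $\zeta^2=\lceil A^2/8\rceil$. Let $i$ be the least index for which $(m+2)w\le\delta$. Then (\ref{eq:mesh}) holds and $w\ge\delta/(2m)\ge m^{-2}$, so $\theta$ is a setting. Since $\xi_TA^2\le C$, Lemma \ref{lem:sigma} gives, on $\Omega$,
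\[
\hat\sigma\lambda\le\lambda_0+C/A,\qquad\hat\sigma\zeta\le A/\sqrt8+C/A.
\]

Let $x_j$ be a grid point nearest to $\eta_j$. Call it {\em good} if $\nu(x_j)<(2\Psi)^{1/2}-C_0/A$, where $C_0$ is a large enough universal constant. On $\Omega$, a good point passes the screen by Lemma \ref{lem:signal}(ii). By Lemma \ref{lem:signal}(i), it also satisfies
\[
|Y(x_j,h)|\ge\{(A^2-5)/2\}^{1/2}-\nu(x_j)>\hat\sigma\zeta,
\]
so it is active.

Now take good points $x<y$ with $y-x<2h$, and multiples $u,v\ge0$ of $w$ with $u+v=y-x-w$. Since $y-x\ge\delta-w\ge h+w$, we have $\min(u,h)+\min(v,h)\ge h$. By Lemma \ref{lem:signal}(i), the mean of the vector $(Y(x,u),Y(y,v))$ has squared norm at least $\Delta^2(h-2w)/2\ge(A^2-5)/2$. Its noise part has norm at most $\nu(x)$. Hence $x$ and $y$ are separated, and the good points form a chain.

Let $Z$ be the number of $x_j$ that are not good. We have shown that $V\ge N_f-Z-2\,\pen(\theta,2N)$ on $\Omega$. By (\ref{eq:oracle}),
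\begin{equation}
\label{eq:final}
\E\,L_\md(\hat\tau,f)\le3\,\E Z+6\,\pen(\theta,2N)+\alpha+8T^{-2}.
\end{equation}
Lemma \ref{lem:noise} gives $\E Z\le CA^\kappa Ne^{-\Psi}$.

\vspace{6pt}

{\em Step 6: the size of the penalty.} Put $n=T/\delta=NR\ge4$ and $\mu=\mu(\theta,2N)$. As $T/w\le2mn$, (\ref{eq:balance}) gives $\mu\le CA^\kappa Ne^{-\Psi}$. Also $i\le2m\log(2mn)$, so $1/\beta_\theta\le C\alpha^{-1}A^\kappa\log^2n$. By definition,
\[
\pen(\theta,2N)\le6m^2\big\{8\mu+2\log(1/\beta_\theta)\,\mathbb{I}(\mu>\beta_\theta)\big\}.
\]
If $\log n\le A^2$, then
\[
\log(1/\beta_\theta)\,\mathbb{I}(\mu>\beta_\theta)\le\mu/\beta_\theta^2\le C\alpha^{-2}A^\kappa\mu.
\]
If $\log n>A^2$, we use $\log R<A^2/2$ and $\Psi\le A^2/16$ to get $Ne^{-\Psi}\ge ne^{-9A^2/16}\ge n^{7/16}$. Therefore
\[
\log(1/\beta_\theta)\le C\alpha^{-1}\log n\le C\alpha^{-1}Ne^{-\Psi}.
\]
In both cases $\pen(\theta,2N)\le C\alpha^{-2}A^\kappa Ne^{-\Psi}$. Substituting into (\ref{eq:final}) proves part (i).

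\vspace{6pt}

{\em Step 7: computation.} The estimate $\hat\sigma$ is found by sorting. Each CUSUM takes constant time once the partial sums of $X$ are stored. For each $m$, the grids for all $i$ contain $O(m^3T)$ points in total, and each point requires $m^{O(1)}$ statistics. For each of the $M^2$ pairs of thresholds, a longest chain is found by dynamic programming from left to right. At each point this examines the preceding $2m$ grid points and a running maximum over the earlier ones. The final maximisation examines at most one value of $k$ per grid point and setting. Since $m\le M=O(\log T)$, part (iii) follows. $\hfill\square$

\end{document}
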